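# LIMITS TO THE REGULARITY OF THE CHANGE OF VARIABLES IN THE REPRESENTATION THEOREM FOR 2-REGULAR MAPPINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The representation theorem of Izmailov and Solodov reduces a uniformly 2-regular mapping with Lipschitzian derivative to its second-order model. The change of variables is only asserted to be differentiable at the singular point. We study how much more can be required of it. For finitely many equations on an infinite-dimensional space $L_p$, $2<p<\infty$, it can be chosen Hölder continuous with exponent $2/p$. This exponent is exact, already for one equation which is uniformly 2-regular in all directions. Among Banach spaces with modulus of smoothness of power type 2, the solution sets of all such equations can be obtained from their tangent cones by local bi-Lipschitz changes of variables if, and only if, the space is isomorphic to a Hilbert space. In Hilbert space, a function built from a standard reformulation of complementarity admits no change of variables with uniformly continuous derivative. In a general Banach space, for a mapping which is uniformly 2-regular on a cone, even uniform continuity can be impossible.

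**Key words:** $C^{1,1}$-mapping, 2-regularity, Morse lemma, tangent cone, Hölder continuity, type and cotype.
**AMS subject classifications.** 47J07, 46T20, 46B80, 90C30.

# 1 Introduction

This paper concerns the changes of variables which reduce a nonlinear mapping to its local model at an irregular point. Let $X$ and $Y$ be Banach spaces, and let $F$ be a continuously differentiable mapping from a neighborhood of $0$ in $X$ to $Y$, with $F(0)=0$. If $F'(0)$ is onto and $Y$ is finite-dimensional, then $F\circ\varphi=F'(0)$ near $0$ for a local diffeomorphism $\varphi$. The geometry of $X$ plays no role in this fact.

For the case when $F'(0)$ is not onto, Izmailov and Solodov [11] developed a theory of 2-regularity which needs no second derivatives. Their representation theorem gives $F\circ\varphi=M$ on a cone of uniformly 2-regular directions. Here $M$ is a second-order model and $\varphi(x)=x+o(\|x\|)$. This suffices to compute the tangent cone to $F^{-1}(0)$. To use $\varphi$ as a parametrization of $F^{-1}(0)$, one also has to compare $\varphi(x)$ with $\varphi(x')$, and the theorem gives no such estimate.

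We show that the possible estimates depend on the geometry of $X$, even for $Y=\mathbf R$. In infinite-dimensional $L_p$, $2<p<\infty$, the best Hölder exponent for finitely many equations is $2/p$. In every 2-smooth space which is not isomorphic to a Hilbert space, there is a uniformly 2-regular equation whose solution set is not the image of its tangent cone under any local bi-Lipschitz homeomorphism fixing $0$. These results are stated in Section 2. The upper estimate is proved in Section 3. The examples are constructed in Section 4 and analyzed in Section 5. Section 6 gives a further obstruction, in Hilbert space.

The closest earlier results are versions of the Morse lemma. Palais [21] obtained a diffeomorphism for $C^3$-functions on a Banach space whose Hessian is an isomorphism onto the dual. For other nondegeneracy conditions see [23, 9], and for lower smoothness see [14, 7]. Vector-valued versions, with at least two derivatives, appear in [3, 10]. Continuous right inverses are constructed in [6, 8] for regular mappings and in [25] for 2-regular ones; see [22] for recent covering estimates. To our knowledge, neither an exact modulus of continuity nor a restriction on the space was known for the representation theorem.

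The exponent $2/p$ is familiar from the extension and approximation of Hölder mappings [18, 19], [2, Chapter 2], and our upper estimate rests on that theory. The use of large Euclidean sections of $\ell_1^N$ in nonlinear counterexamples goes back to Johnson and Lindenstrauss [12]. Averaging over the edges of a discrete cube is Enflo's device. The lower bounds need two further ingredients. One is a construction which places a sequence of finite-dimensional obstructions in a single homogeneous function with no almost critical points on the unit sphere. The other is a degree argument, which handles the second-order effect of the displacement $\varphi(x)-x$.

We use the following notation. The Euclidean norm is $|\cdot|$, and $\sigma=(\sigma_i)$ is a vector of independent uniformly distributed signs. The letters $c$ and $C$ denote positive constants which may change from line to line, but never depend on the index $n$. The modulus of continuity of a mapping $\varphi$ on its domain is
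$$\omega_\varphi(\delta)=\sup\{\|\varphi(x)-\varphi(x')\| \mid \|x-x'\|\le\delta\}.$$

A space is *2-smooth* if it has an equivalent norm with modulus of smoothness of power type 2. The square of such a norm has a Lipschitzian derivative [4], and our examples in 2-smooth spaces always use such a norm. These spaces have type 2. A space is *$q$-convex* if it has an equivalent norm with modulus of convexity of power type $q$. We write $q(X)$ for the infimum of the cotypes of $X$. An infinite-dimensional $L_p$, $2\le p<\infty$, is 2-smooth and $p$-convex, and $q(L_p)=p$. For $1<p\le2$, it is 2-convex.

The proofs use the following known results.

**Theorem 1.1** *Let $Z$ be an infinite-dimensional Banach space of type 2.*

*(a) (Dvoretzky, Maurey; see [5].) There is $C_0\ge1$ with the following property. For every closed infinite-dimensional subspace $Z_0\subset Z$ and every finite-dimensional Euclidean space $E$, there are linear operators $J:E\to Z_0$ and $A:Z\to E$ with $AJ=I_E$, $\|J\|\le2$, $\|A\|\le C_0$.*

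*(b) (Maurey–Pisier, Pisier; see [16].) The number $q=q(Z)$ is finite. With $q'=q/(q-1)$, for every $N$ there is a linear operator $B:Z\to\ell_q^N$ such that $\frac12\|x\|_{q'}\le\|B^*x\|\le\|x\|_{q'}$ for all $x\in\mathbf R^N$.*

*(c) (Kwapień [15].) If $Z^*$ also has type 2, then $Z$ is isomorphic to a Hilbert space.*

*(d) (See [5, Chapters 2 and 12].) There is $C_1\ge1$ such that for any $f_1,\dots,f_k\in Z^*$ one can find a $k\times k$ matrix $S$ with*
$$\Big\|\sum_i y_if_i\Big\|\le|Sy|\quad\forall\,y\in\mathbf R^k,\qquad \sum_i|Se_i|^2\le C_1\,\mathbf E\Big\|\sum_i\sigma_if_i\Big\|^2 .$$

Part (d) is the Pietsch domination theorem for the operator $e_i\mapsto f_i$. Since $Z^*$ has cotype 2, the 2-summing norm of this operator is controlled by the Gaussian average of the $f_i$, and hence by their Rademacher average.

**Theorem 1.2** *(Kashin [13].) There is $c>0$ such that, for every $n$, some $n$-dimensional subspace $E\subset\mathbf R^{2n}$ satisfies $\|x\|_1\ge c\sqrt{2n}\,|x|$ for all $x\in E$.*

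**Theorem 1.3** *([1, 18, 19]; see also [17].) Let $X_1$ be 2-smooth and $X_2$ be $q$-convex. Every $(2/q)$-Hölder mapping from a subset of $X_1$ to $X_2$ extends to $X_1$, its Hölder constant being multiplied by at most a constant depending on $X_1$, $X_2$ and $q$.*

# 2 Representations and Their Moduli of Continuity

We work under the hypotheses of [11, Theorem 3.1], with the reference point and its image moved to the origin.

(H1) $X$ and $Y$ are Banach spaces, and $V$ is a neighborhood of $0$ in $X$.

(H2) $F:V\to Y$ is Fréchet-differentiable, $F(0)=0$, and $F'$ is continuous at $0$.

(H3) $Y=Y_1\oplus Y_2$, where $Y_1=\operatorname{im}F'(0)$ and $Y_2$ are closed. The projector onto $Y_2$ along $Y_1$ is denoted by $P$.

(H4) $PF'$ is Lipschitzian on $V$ with constant $L$.

(H5) $K\ne\{0\}$ is a cone containing $0$. For $h\in K$, the directional derivative $\Lambda_h=(PF')'(0;h)$ exists, and $PF'(h)=\Lambda_h+o(\|h\|)$. The operators
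$$\Psi_2(h)=F'(0)+\Lambda_h,\qquad h\in K_1:=\{h\in K\mid\|h\|=1\},$$
are uniformly surjective: each $y\in Y$ has a preimage of norm at most $C\|y\|$, with $C$ independent of $h$.

The *model* of $F$ is $M(x)=F'(0)x+\frac12\Lambda_xx$, $x\in K$.

**Definition 2.1** *A* representation *of $F$ is a mapping $\varphi:U\cap K\to V$, where $U$ is a neighborhood of $0$, such that $\varphi(0)=0$, $\varphi(x)=x+o(\|x\|)$, and $F(\varphi(x))=M(x)$ on $U\cap K$.*

By [11, Theorem 3.1], a representation exists under (H1)–(H5). If $K=X$, then $T_2=M^{-1}(0)$ is the tangent cone to $F^{-1}(0)$ at $0$ [11, Theorem 2.1]. We first state what can be added to this.

**Theorem 2.1** *Assume (H1)–(H5), and one of the following.*

*(i) $X$ is isomorphic to a Hilbert space. In this case set $\alpha=1$.*

*(ii) $Y_2$ is finite-dimensional, $\ker F'(0)$ is complemented, $X$ is $q$-convex, and either $q=2$ or $X$ is 2-smooth. In this case set $\alpha=2/q$.*

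*Then $F$ has a representation $\varphi(x)=x+\psi(x)$ such that, for every $\eta>0$ and all $x,x'\in K$ sufficiently close to $0$,*
$$\|\psi(x)-\psi(x')\|\le\eta\,\max\{\|x\|,\|x'\|\}^{1-\alpha}\|x-x'\|^\alpha. \tag{2.1}$$

The first two conditions in (ii) hold whenever $Y$ is finite-dimensional. The lower bounds will be obtained for scalar functions of one simple form.

**Definition 2.2** *Let $X$ be 2-smooth. A function $Q:X\to\mathbf R$ is* admissible *if it is positively homogeneous of degree 2, has a Lipschitzian derivative, and satisfies $\|Q'(x)\|\ge c\|x\|$ for all $x$. For such $Q$ we set*
$$F_Q(x)=Q(x)-\|x\|^4 .$$

The function $F_Q$ satisfies (H1)–(H5) on the unit ball with $K=X$. Indeed, $F_Q'(0)=0$, $P$ is the identity, and $\Psi_2(h)=Q'(h)$. By Euler's identity, $M=Q$ and $T_2=Q^{-1}(0)$.

**Theorem 2.2** *Let $X$ be infinite-dimensional and 2-smooth, and let $q=q(X)$. There is an admissible $Q$ with the following property. Let $U$ be a neighborhood of $0$, and let $\varphi:U\cap T_2\to F_Q^{-1}(0)$ be any mapping with $\varphi(x)=x+o(\|x\|)$. Then, for some $c>0$ and all small $\delta>0$,*
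$$\omega_\varphi(\delta)\ge c\,\delta^{2/q}.$$

Only the zero level set is involved here, and $\varphi$ need not be injective. Theorems 2.1 and 2.2 together give the exact exponent.

**Corollary 2.1** *Let $X$ be an infinite-dimensional $L_p$, $2<p<\infty$. Every $F$ satisfying (H1)–(H5) with $\dim Y<\infty$ has a representation with $\omega_\varphi(\delta)=O(\delta^{2/p})$. For some such $F$, with $Y=\mathbf R$ and $K=X$, no representation has $\omega_\varphi(\delta)=o(\delta^{2/p})$.*

Theorem 2.2 gives no obstruction when $q(X)=2$. The next result covers these spaces as well.

**Theorem 2.3** *For a 2-smooth Banach space $X$, the following are equivalent.*

*(a) $X$ is isomorphic to a Hilbert space.*

*(b) Every $F$ satisfying (H1)–(H5) with $K=X$ has a representation which is strictly differentiable at $0$.*

*(c) For every admissible $Q$ there is a bi-Lipschitz homeomorphism $\Theta:U\to U'$ between open neighborhoods of $0$ such that $\Theta(0)=0$ and $\Theta(U\cap T_2)=U'\cap F_Q^{-1}(0)$.*

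**Remark 2.1** These obstructions belong to the once differentiable theory. If a quadratic form on a 2-smooth space $X$ is admissible, its derivative embeds $X$ linearly into $X^*$. Then $X$ has both type 2 and cotype 2, so it is isomorphic to a Hilbert space [15].

Without assumptions on $X$, there may be no modulus of continuity at all.

**Example 2.1** Let $X=\mathbf R\times\ell_1\times c_0$ and $Y=\mathbf R\times\ell_1\times\mathbf R$, with maximum norms, and let
$$F(\tau,u,v)=(\tau,\,u,\,\langle u,v\rangle-\tau^3),\qquad K=\{(\tau,u,v)\mid|\tau|\le\|u\|,\ \|v\|\le\|u\|\}.$$
The kernel of $F'(0)$ is complemented, and $Y_2$ is the last factor. For $h=(\tau,u,v)\in K_1$ we have $\|u\|=1$ and
$$\Psi_2(h)(\tau',u',v')=(\tau',\,u',\,\langle u,v'\rangle+\langle u',v\rangle).$$
So (H1)–(H5) hold. Fix a small $\tau>0$. For $\sigma\in\{\pm1\}^n$, a representation must send $(\tau,\tau\sigma/n,0)$ to a point $(\tau,\tau\sigma/n,v(\sigma))$ with $n^{-1}\sum_i\sigma_iv_i(\sigma)=\tau^2$. Average over $\sigma$, and in the $i$-th term pair the sign vectors which differ only at $i$. This gives $\omega_\varphi(2\tau/n)\ge2\tau^2$ for all $n$. Hence no representation is uniformly continuous.

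# 3 The Representation Theorem with Hölder Estimates

Theorem 2.1 is proved by solving the equation along a family of right inverses of $\Psi_2(h)$.

**Lemma 3.1** *Under the assumptions of Theorem 2.1, there is a bounded $\alpha$-Hölder mapping $\Gamma:K_1\to\mathcal L(Y,X)$ with $\Psi_2(h)\Gamma(h)=I_Y$.*

**Proof.** By (H4), $\|\Lambda_h-\Lambda_{h'}\|\le L\|h-h'\|$. In case (i), $Y$ is isomorphic to a quotient of $X$, so we may give both spaces Hilbert norms. Then take $\Gamma=\Psi_2^*(\Psi_2\Psi_2^*)^{-1}$.

In case (ii), give $X$ a uniformly convex norm and fix a basis $y^1,\dots,y^m$ of $Y_2$. Let $v_j(h)$ be the solution of $\Psi_2(h)v=y^j$ of least norm. It is bounded on $K_1$ by (H5).

We claim that $v_j(h)$ is a uniformly continuous function of $\Lambda_h$, and hence of $h$. Let $\|\Lambda_h-\Lambda_{h'}\|\le\delta$. By (H5), there is a solution $v$ of $\Psi_2(h)v=y^j$ within $C\delta$ of $v_j(h')$. The same holds with $h$ and $h'$ interchanged. Hence $\|v\|\le\|v_j(h)\|+C\delta$. The midpoint of $v$ and $v_j(h)$ has norm at least $\|v_j(h)\|$, and the claim follows from uniform convexity.

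Now let $f$ be any bounded uniformly continuous mapping from a subset of a 2-smooth space to $X$. Given $\eta>0$, there is $H>0$ with $\|f(a)-f(a')\|\le\eta+H\|a-a'\|^\alpha$. Define $\delta$ by $H\delta^\alpha=\eta$. On a maximal $\delta$-separated subset of its domain, $f$ is $\alpha$-Hölder with constant $2H$. The extension of this restriction given by Theorem 1.3 differs from $f$ by at most $C\eta$, with $C$ independent of $\eta$.

If $X$ is 2-smooth, apply this to $h\mapsto v_j(h)$. If $q=2$, apply it to $\Lambda_h\mapsto v_j(h)$, using that $\mathcal L(X,Y_2)\cong(X^*)^m$ is 2-smooth. In both cases we obtain a bounded $\alpha$-Hölder family $\Gamma_2(h)\in\mathcal L(Y_2,X)$ with
$$\|\Psi_2(h)\Gamma_2(h)y-y\|\le C\eta\|y\|,\qquad y\in Y_2.$$
Let $\Gamma_1\in\mathcal L(Y_1,X)$ be a right inverse of $F'(0)$. For $y_i\in Y_i$ put
$$\Gamma_0(h)(y_1+y_2)=\Gamma_1y_1+\Gamma_2(h)(y_2-\Lambda_h\Gamma_1y_1).$$
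For small $\eta$ we have $\|\Psi_2(h)\Gamma_0(h)-I_Y\|\le\frac12$. Take $\Gamma=\Gamma_0(\Psi_2\Gamma_0)^{-1}$. ∎

**Proof.** [of Theorem 2.1.] For $t>0$ set
$$F_t(z)=t^{-1}(I_Y-P)F(tz)+t^{-2}PF(tz).$$
For $z\in K$, the equations $F(t\zeta)=M(tz)$ and $F_t(\zeta)=M(z)$ are equivalent. We have $F_t'(z)=(I_Y-P)F'(tz)+t^{-1}PF'(tz)$. By (H2), (H4) and (H5), there is a nondecreasing function $\mu$, with $\mu(t)\to0$ as $t\to0$, such that for $h\in K_1$ and $\|z-h\|\le1$,
$$\|F_t'(z)-\Psi_2(h)\|\le L\|z-h\|+\mu(t),\qquad\|F_t(h)-M(h)\|\le\mu(t). \tag{3.1}$$
The second estimate follows by integrating $F_t'$ along $[0,h]$. In the same way, $F_t(z)\to M(z)$ for every $z\in K$. Applying the mean value theorem to $F_t$ and letting $t\to0$, we obtain
$$\|M(z)-M(h)-\Psi_2(h)(z-h)\|\le L\|z-h\|^2,\qquad z\in K,\ \|z-h\|\le1. \tag{3.2}$$

Let $x=th$ with $h\in K_1$ and $t$ small. By (3.1), the mapping
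$$y\mapsto y-F_t(h+\Gamma(h)y)+M(h)$$
has Lipschitz constant at most $\frac12$ on a closed ball about $0$ of fixed radius, and it moves $0$ by at most $\mu(t)$. So it has a fixed point $y(x)$ with $\|y(x)\|\le2\mu(t)$. Set $\psi(x)=t\Gamma(h)y(x)$ and $\psi(0)=0$. Then $\varphi(x)=x+\psi(x)$ is a representation.

To prove (2.1), let $x=th$ and $x'=tz\in K$ with $\|z\|\le1$. Put $\Delta=(\psi(x')-\psi(x))/t$. Fix a small $\gamma>0$; the constants below do not depend on it. Take $t$ so small that $\mu(t)\le\gamma$ and $\|\psi(x)\|+\|\psi(x')\|\le\gamma^2t$.

If $\|z-h\|>\gamma$, then $\|\Delta\|\le\gamma^2\le\gamma\|z-h\|^\alpha$.

Suppose that $\|z-h\|\le\gamma$. Subtract the identity $F_t(h+\psi(x)/t)=M(h)$ from $F_t(z+\psi(x')/t)=M(z)$. By (3.1) and (3.2),
$$\|\Psi_2(h)\Delta\|\le C\gamma(\|z-h\|+\|\Delta\|).$$
Let $e=\|z\|\big(\Gamma(z/\|z\|)-\Gamma(h)\big)y(x')$. Then $\|e\|\le C\gamma\|z-h\|^\alpha$ and $\Delta-e\in\operatorname{im}\Gamma(h)$. Therefore $\Delta-e=\Gamma(h)\Psi_2(h)(\Delta-e)$, and
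$$\|\Delta\|\le C\gamma\big(\|z-h\|^\alpha+\|\Delta\|\big).$$
For small $\gamma$, both cases give $\|\Delta\|\le C\gamma\|z-h\|^\alpha$. This is (2.1). ∎

# 4 A Family of 2-Regular Functions

In this section and the next, $X$ is infinite-dimensional and 2-smooth unless stated otherwise. Fix a closed subspace $Z$ of codimension 2, and write points of $X$ as $\xi=(\tau,s,z)\in\mathbf R\times\mathbf R\times Z$.

Suppose we are given finite-dimensional Euclidean spaces $E_n$, linear operators $R_n:Z\to E_n$, nonempty subsets $D_n$ of the unit spheres of $E_n$, and a number $d>0$ such that
$$\|R_n\|\le1,\qquad\|R_n^*x\|\ge2d\quad\forall\,x\in D_n. \tag{4.1}$$
By Theorem 1.1(a), there are $J_n:E_n\to\ker R_n$ and $A_n:Z\to E_n$ with $A_nJ_n=I$, $\|J_n\|\le2$, $\|A_n\|\le C_0$. Define
$$b_n(z)=\langle A_nz,R_nz\rangle .$$
We show that one admissible function can contain all of these quadratic forms.

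**Theorem 4.1** *There are an admissible $Q$, a bounded sequence $\{a_n\}\subset Z$, and numbers $\varepsilon,\rho>0$ such that, for all $n$,*
$$Q(\xi)=\varepsilon\tau\|\xi\|\,b_n(z) \tag{4.2}$$
*whenever $\xi=\tau(1,s,a_n+z)$, $\tau>0$, and $|s|+\operatorname{dist}(z,J_nD_n)<\rho$.*

**Proof.** Fix a nonincreasing $C^\infty$-function $\kappa$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. We first work with a fixed $n$ and omit this index.

The set $\Omega=\{x\in E\mid\|R^*x\|\le d\}$ is closed and convex. Hence $\operatorname{dist}^2(\cdot,\Omega)$ has a 2-Lipschitzian gradient. By (4.1), $\operatorname{dist}(x,\Omega)\ge d$ on $D$. Put
$$\beta(z)=\kappa\Big(1-\frac{\operatorname{dist}^2(Az,\Omega)}{d^2}\Big)\,\kappa\Big(\frac{4C_0^2\|z-JAz\|^2}{d^2}\Big)\,\kappa\Big(\frac{|Az|^2}{4}\Big).$$
On $JD$, all three arguments are at most $\frac14$. So $\beta=1$ on the $\rho$-neighborhood of $JD$, for some $\rho\in(0,\frac12]$ independent of $n$.

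If $\beta(z)>0$, then $\|R^*Az\|>d$, $\|z-JAz\|<d/(2C_0)$, and $\|z\|\le5$. Since $RJ=0$, it follows that
$$\|b'(z)\|=\|R^*Az+A^*R(z-JAz)\|\ge d/2\quad\text{if }\beta(z)>0. \tag{4.3}$$
The derivative $\beta'$ is bounded and Lipschitzian, uniformly in $n$.

Define
$$w(s,z)=s^2+1-\beta(z),\qquad G(s,z)=s\,(1-\kappa(2w))+\varepsilon\,\kappa(w)\,b(z).$$
Then $G=\varepsilon b$ where $w\le\frac14$, and $G=s$ where $w\ge1$. The inequality $w<1$ implies $|s|<1$ and $\beta(z)>0$. Thus $G-s$ is supported in $\{|s|\le1,\ \|z\|\le5\}$. Its derivative is bounded and Lipschitzian, uniformly in $n$.

We claim that $\|G'\|\ge c$ everywhere. Where $w\ge\frac12$,
$$\partial_sG=1+2\varepsilon s\,\kappa'(w)\,b(z)\ge\tfrac12,$$
provided $\varepsilon$ is small. Fix such an $\varepsilon$, independent of $n$. Where $w\le\frac12$, we use $\kappa'\le0$ and (4.3) to get
$$\partial_sG=1-\kappa(2w)-4s^2\kappa'(2w)\ge1-\kappa(2w),\qquad\|\partial_zG\|\ge\frac{\varepsilon d}{2}-C|\kappa'(2w)| .$$
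Since $\kappa'=0$ wherever $\kappa=1$, the maximum of these two lower bounds is a positive continuous function of $w\in[0,\frac12]$. It does not depend on $n$, and the claim follows.

By the Riesz lemma, there is a bounded sequence $\{a_n\}\subset Z$ with mutual distances at least $11$. Set
$$g(s,z)=s+\sum_n\big(G_n(s,z-a_n)-s\big).$$
The supports of the summands are uniformly separated. Hence $g'$ is bounded and Lipschitzian, $\|g'\|\ge c$, and $g=s$ outside a bounded set. Define
$$\ell(\tau,s,z)=\begin{cases}\tau\,g(s/\tau,z/\tau),&\tau>0,\\ s,&\tau\le0,\end{cases}\qquad Q(\xi)=\|\xi\|\,\ell(\xi).$$
Then (4.2) holds by construction.

The function $\ell-s$ is supported in a cone on which $\tau\ge c\|\xi\|$. So, away from $0$, the derivative $\ell'$ exists, is bounded, and is locally Lipschitzian with constant $C/\|\xi\|$. The derivative of the norm has the same properties. It follows that $Q'$ is Lipschitzian on $X$, with $Q'(0)=0$.

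Finally, $\|\ell'\|\ge c$ gives $\|Q'(\xi)\|\ge c\|\xi\|-|\ell(\xi)|$. Euler's identity gives $\|Q'(\xi)\|\ge2|\ell(\xi)|$. Together these imply $\|Q'(\xi)\|\ge\frac23c\|\xi\|$. ∎

We shall test changes of variables at the points
$$h_n(x)=(1,\,0,\,a_n+J_nx),\qquad x\in D_n.$$
They belong to $T_2$, because $R_nJ_n=0$, and they satisfy $c\le\|h_n(x)\|\le C$. Differentiating (4.2), we find
$$Q'(h_n(x))(\tau,s,z)=\varepsilon\|h_n(x)\|\,\langle x,R_n(z-\tau a_n)\rangle. \tag{4.4}$$

# 5 Lower Bounds

A mapping as in Theorem 2.2 may displace points so far that the quadratic term in the expansion of $Q$ outweighs the perturbation $\|\xi\|^4$. The equation therefore cannot simply be linearized. The following lemma avoids linearization.

**Lemma 5.1** *Let $E\subset\mathbf R^N$ be a subspace of dimension $n\ge2$ with Euclidean unit sphere $D$, and let $t>0$. Suppose that mappings $u:D\to E$ and $y:D\to\mathbf R^N$, not necessarily continuous, satisfy*
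$$|u(x)-x|\le\tfrac12,\qquad\langle u(x),y(x)\rangle\ge3t\sqrt N\qquad\forall\,x\in D.$$
*Then there are $x,x'\in D$ with $|x-x'|\le2/\sqrt n$ and $\|y(x)-y(x')\|_\infty>t$.*

**Proof.** Assume the contrary. Let $r=2/\sqrt n$, and let $\theta$ be the geodesic distance on $D$. Subdividing geodesics gives
$$|y_i(x)-y_i(x')|\le t+\frac tr\,\theta(x,x').$$
Hence the functions
$$\tilde y_i(x)=\inf_{x'\in D}\Big(y_i(x')+\frac tr\,\theta(x,x')\Big)$$
satisfy $|\tilde y_i-y_i|\le t$, and they are $(t/r)$-Lipschitzian with respect to $\theta$. Let $v$ be the orthogonal projection of $\tilde y$ onto $E$. Since $|u|\le\frac32$,
$$\langle u,v\rangle=\langle u,\tilde y\rangle\ge\tfrac32t\sqrt N,\qquad|v|\ge t\sqrt N .$$
Thus $\nu=v/|v|$ is a Lipschitzian mapping of $D$ into itself. Both $\nu(x)$ and $x$ have positive inner product with $u(x)$, so $\nu(x)\ne-x$. It follows that $\nu$ is homotopic to the identity, and hence is onto.

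On the other hand, the differential of $v$ has Hilbert–Schmidt norm at most $t\sqrt N/r$ almost everywhere. So that of $\nu$ is at most $1/r=\sqrt n/2$. By the inequality of arithmetic and geometric means, the Jacobian of $\nu$ is at most
$$\Big(\frac{n}{4(n-1)}\Big)^{(n-1)/2}<1$$
in absolute value. By the area formula, $\nu$ is not onto. This is a contradiction. ∎

**Proof.** [of Theorem 2.2.] Note that $q(Z)=q$. For $n\ge2$, let $N=2n$. Take $E_n\subset\mathbf R^N$ from Theorem 1.2, with unit sphere $D_n$ and orthogonal projector $\Pi_n$. Take $B_n:Z\to\ell_q^N$ from Theorem 1.1(b), and set
$$R_n=N^{1/q-1/2}\,\Pi_nB_n .$$
For $x\in E_n$, Theorem 1.2 and Hölder's inequality give
$$cN^{1/2-1/q}|x|\le N^{-1/q}\|x\|_1\le\|x\|_{q'}\le N^{1/2-1/q}|x|.$$
So (4.1) holds with $d$ independent of $n$. Let $Q$ be given by Theorem 4.1, and let $\varphi$ be as in the statement.

Since $\varphi(\xi)=\xi+o(\|\xi\|)$, we can fix $\lambda>0$ such that, for all $n$ and all $x\in D_n$,
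$$\zeta(x):=\varphi(\lambda h_n(x))=\tau(x)\big(1,\,s(x),\,a_n+z(x)\big),$$
where
$$\tfrac\lambda2\le\tau(x)\le2\lambda,\qquad|s(x)|+\|z(x)-J_nx\|<\min\Big\{\rho,\frac1{2C_0}\Big\}.$$
From now on, constants may depend on $\lambda$. By (4.2), the equation $F_Q(\zeta(x))=0$ reads
$$b_n(z(x))=\frac{\|\zeta(x)\|^3}{\varepsilon\,\tau(x)}\ge c.$$
Therefore
$$|A_nz(x)-x|\le\tfrac12,\qquad\langle A_nz(x),B_nz(x)\rangle\ge cN^{-1/q}\sqrt N .$$
By Lemma 5.1, there are $x,x'\in D_n$ with $|x-x'|\le2/\sqrt n$ and
$$cN^{-1/q}\le\|B_nz(x)-B_nz(x')\|_\infty\le\|z(x)-z(x')\|\le C\|\zeta(x)-\zeta(x')\| .$$
The last inequality holds because $a_n+z$ is the $Z$-component of $\zeta$ divided by $\tau\ge\lambda/2$. Thus $\omega_\varphi(4\lambda/\sqrt n)\ge cn^{-1/q}$ for every $n\ge2$. Since $\omega_\varphi$ is nondecreasing, the assertion follows. ∎

For Theorem 2.3 we choose the data in (4.1) differently.

**Lemma 5.2** *Suppose that $Z$ is not isomorphic to a Hilbert space. Then there are $E_n$, $R_n$, $D_n$ and $d$ satisfying (4.1) with the following property. If $v:D_n\to Z$ is bounded by $H$, is $H$-Lipschitzian, and satisfies $\langle x,R_nv(x)\rangle=1$ on $D_n$, then $H\ge cn$.*

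**Proof.** By Theorem 1.1(c), $Z^*$ does not have type 2. So there are $f_1,\dots,f_k\in Z^*$ with
$$\mathbf E\Big\|\sum_i\sigma_if_i\Big\|^2=1,\qquad\sum_i\|f_i\|^2\le n^{-2}.$$
Take $S$ from Theorem 1.1(d), and let $E_n=\operatorname{im}S$. The formula $R_n^*Sy=\sum_iy_if_i$ defines an operator $R_n:Z\to E_n$ of norm at most $1$. Put $d=1/(4C_1)$ and
$$D_n=\{x\in E_n\mid|x|=1,\ \|R_n^*x\|\ge2d\}.$$
We have
$$\mathbf E\big(\|R_n^*S\sigma\|^2-2d|S\sigma|^2\big)\ge\tfrac12. \tag{5.1}$$
In particular, $D_n$ is nonempty.

Given $v$, define $W:E_n\to Z$ by
$$W(x)=(\|R_n^*x\|-2d|x|)\,v(x/|x|)$$
where the scalar factor is positive, and by $W(x)=0$ elsewhere. That factor is 2-Lipschitzian and at most $|x|$, so $W$ is $4H$-Lipschitzian. Also,
$$\langle x,R_nW(x)\rangle\ge|x|\,(\|R_n^*x\|-2d|x|)\ge\|R_n^*x\|^2-2d|x|^2 .$$
Let $\sigma^i$ denote $\sigma$ with its $i$-th sign reversed. By (5.1),
$$\begin{aligned}\frac12&\le\sum_i\mathbf E\,\sigma_i\langle f_i,W(S\sigma)\rangle=\frac12\sum_i\mathbf E\,\sigma_i\langle f_i,W(S\sigma)-W(S\sigma^i)\rangle\\&\le4H\sum_i\|f_i\|\,|Se_i|\le\frac{4H\sqrt{C_1}}{n}.\end{aligned}$$
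This proves the lemma. ∎

**Proof.** [of Theorem 2.3.] In the first two implications, $X$ may have any dimension. Theorem 2.1(i) shows that (a) implies (b). A representation which is strictly differentiable at $0$ is, near $0$, the identity plus a contraction. It is therefore a bi-Lipschitz homeomorphism between open neighborhoods of $0$, and (b) implies (c).

Suppose that (c) holds and (a) fails. Then $X$ is infinite-dimensional, and $Z$ is not isomorphic to a Hilbert space. Apply Theorem 4.1 to the data of Lemma 5.2, and take $\Theta$ from (c). Fix $\lambda>0$ so small that the set
$$\mathcal M=\{\lambda h_n(x)\mid n\ge1,\ x\in D_n\}$$
and its image under $\Theta$ lie in balls about $0$ whose doubles are contained in $U$ and $U'$, respectively. For $\xi\in\mathcal M$ and small $\eta>0$, put
$$\xi_\eta=\Theta^{-1}\big((1-\eta)\Theta(\xi)\big).$$
The constants in the next three estimates are independent of $\xi$ and $\eta$.

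We have $\|\xi_\eta-\xi\|\le C\eta$. Since $Q(\Theta(\xi))=\|\Theta(\xi)\|^4$,
$$F_Q(\Theta(\xi_\eta))=\big((1-\eta)^2-(1-\eta)^4\big)\|\Theta(\xi)\|^4\ge c\eta .$$
Near $\mathcal M$, the derivative $Q'$ is Lipschitzian and bounded away from zero. Moving from $\xi_\eta$ along a line on which $Q'(\xi_\eta)$ attains at least half its norm, we find $\xi'\in U\cap T_2$ with $\|\xi'-\xi_\eta\|\le C|Q(\xi_\eta)|$. Since $F_Q(\Theta(\xi'))=0$,
$$c\eta\le F_Q(\Theta(\xi_\eta))-F_Q(\Theta(\xi'))\le C|Q(\xi_\eta)| .$$
As $Q(\xi)=0$, this yields
$$|Q'(\xi)(\xi_\eta-\xi)|\ge c\eta-C\eta^2.$$

Fix $\eta$ for which the right-hand side is positive. The mapping
$$W(\xi)=\frac{\xi_\eta-\xi}{Q'(\xi)(\xi_\eta-\xi)}$$
is bounded and Lipschitzian on $\mathcal M$, and $Q'(\xi)W(\xi)=1$. Write $W(\lambda h_n(x))=(\tau(x),s(x),z(x))$, and set
$$v(x)=\lambda\varepsilon\|h_n(x)\|\,\big(z(x)-\tau(x)a_n\big),\qquad x\in D_n.$$
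By (4.4), $\langle x,R_nv(x)\rangle=1$. The supremum norm and the Lipschitz constant of $v$ are bounded independently of $n$. This contradicts Lemma 5.2. ∎

# 6 A Function Arising from Complementarity

In a Hilbert space, with $K=X$, Theorem 2.1 gives a bi-Lipschitz representation. There is still a difference between once and twice differentiable functions. To exhibit it, we sum the complementarity function of [11, Section 6] over infinitely many pairs of variables. On $X=\ell_2\times\ell_2$, with its Hilbert norm, let
$$Q(u,v)=\sum_i\Big(2u_iv_i-(\min\{0,u_i+v_i\})^2\Big). \tag{6.1}$$
In the orthogonal coordinates $a=(u+v)/\sqrt2$, $b=(u-v)/\sqrt2$, this becomes
$$Q=\sum_ia_i|a_i|-\|b\|^2.$$
So $Q'$ is 2-Lipschitzian, $\|Q'(x)\|=2\|x\|$, and $Q$ is admissible.

**Theorem 6.1** *Let $Q$ be given by (6.1). There is no $C^1$-diffeomorphism $\Theta$ between neighborhoods of $0$ such that $\Theta(0)=0$, $F_Q\circ\Theta=Q$, and $\Theta'$ is uniformly continuous. In particular, no representation of $F_Q$ with $K=X$ has a uniformly continuous derivative near $0$.*

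The averaging step below is in the spirit of the obstructions to uniformly smooth approximation found by Wells [24] and by Nemirovskii and Semenov [20].

**Proof.** Suppose that $\Theta$ exists. On small balls about $0$, both $\Theta$ and $\Theta^{-1}$ have bounded, uniformly continuous derivatives. Fix a small $\lambda>0$. For $\eta\in(0,\frac12)$, the mapping
$$W(x)=\Theta^{-1}\big((1-\eta)\Theta(x)\big)-(1-\eta)x,\qquad\|x\|<2\lambda,$$
has a uniformly continuous derivative, and $\|W\|\le C\eta$. We have $Q(\Theta(x))=Q(x)+\|\Theta(x)\|^4$. Hence, for $\|x\|=\lambda$,
$$Q\big((1-\eta)x+W(x)\big)-Q\big((1-\eta)x\big)=\big((1-\eta)^2-(1-\eta)^4\big)\|\Theta(x)\|^4\ge c\eta .$$
It follows that $(1-\eta)Q'(x)W(x)\ge c\eta-C\eta^2$. Fix $\eta$ for which this bound is positive.

Restrict $W$ to $b=0$, take its $a$-component, and multiply by a suitable constant. We obtain a bounded $\ell_2$-valued mapping $w$ on the ball $\|a\|<2\lambda$, with uniformly continuous derivative, such that
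$$\sum_i|a_i|\,w_i(a)\ge1\qquad\text{whenever }\|a\|=\lambda. \tag{6.2}$$

Let $N>k$ and $r=\lambda/\sqrt k$. Choose distinct indices $i_1,\dots,i_k$ in $\{1,\dots,N\}$ uniformly at random, independently of $\sigma$. Put $a=r\sum_{j\le k}\sigma_je_{i_j}$ and $a'=a-r\sigma_ke_{i_k}$. By (6.2) and symmetry,
$$1\le kr\,\mathbf E\,w_{i_k}(a'+r\sigma_ke_{i_k}).$$
Expand $w$ at $a'$. The linear term has mean zero over $\sigma_k$, and the remainder is at most $r\,\omega_{w'}(r)$. Given $a'$, the index $i_k$ is uniformly distributed over $N-k+1$ values. By the Cauchy–Schwarz inequality,
$$1\le\frac{kr\,\sup\|w\|}{\sqrt{N-k+1}}+\lambda^2\,\omega_{w'}(\lambda/\sqrt k).$$
Letting first $N\to\infty$ and then $k\to\infty$ gives a contradiction.

The last assertion follows from the inverse function theorem, since a representation has derivative $I_X$ at $0$. ∎

**Remark 6.1** This cannot happen for a twice differentiable function. Let $X$ be a Hilbert space, and assume (H1)–(H5) with $Y=\mathbf R$, $K=X$ and $F'(0)=0$. Suppose that $F$ has a Hessian $B$ at $0$. With $\Gamma(h)=Bh/\|Bh\|^2$, the proof of Theorem 2.1 gives a Lipschitzian representation $\varphi(x)=x+\chi(x)Bx$, where the scalar $\chi(x)$ tends to $0$ with $x$. Near $0$ we have $F'(\varphi(x))Bx\ge c\|x\|^2$. So, for $x\ne0$, the implicit function theorem gives
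$$\chi'(x)=\frac{M'(x)-F'(\varphi(x))(I_X+\chi(x)B)}{F'(\varphi(x))Bx}.$$
Thus $\|\chi'(x)\|=o(1/\|x\|)$, and $\chi'$ is Lipschitzian on every annulus $\delta\le\|x\|\le\delta_0$, for some fixed $\delta_0>0$. Consequently $\varphi'$ is Lipschitzian on these annuli and tends to $I_X$ at $0$. It is therefore uniformly continuous near $0$.

We close with two questions which we have not settled. When $\alpha<1$, the representation in Theorem 2.1 is not claimed to be injective, and we do not know whether, for $K=X$, it can be chosen to be a homeomorphism with the same Hölder exponent. Also, Theorem 2.3 concerns 2-smooth spaces only, because the cutoff functions of Section 4 require such a norm. It would be of interest to know which other Banach spaces satisfy its condition (b).
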